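# A Larger Individual Secrecy Rate Region and New Capacity Results for the Broadcast Channel With Complementary Receiver Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper enlarges the known individual secrecy rate region of the two-receiver discrete memoryless broadcast channel with complementary receiver side information and a passive eavesdropper, under weak secrecy and stochastic encoding. The region of Chen, Koyluoglu and Sezgin, later attained with a simpler scheme by Tan, Ong and Asadi, requires two Marton variables to be conditionally independent. We replace this requirement with a rate penalty that can be divided freely between the receivers. On a family of four-input channels, the new region exceeds the old one by a factor approaching two, and no inner bound can gain more than two on any channel. We also determine the capacity region in two classes. In the first, one receiver is strictly noisier than the eavesdropper and the other is arbitrary. In the second, one receiver is less noisy than both remaining outputs, at least one of which is degraded from it. Together with a known case, these results cover every order of degradation. Finally, we determine the capacity region of the scalar Gaussian channel whose eavesdropper lies strictly between the two receivers.

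## I. Introduction

### A. Background

A signal broadcast to two users can also be heard by a third party. Information theory offers two classical defenses. Shannon's one-time pad [4] hides a message behind a shared key. The wiretap codes of Wyner [5] and of Csiszár and Körner [6] hide it in channel noise. Carleial and Hellman [7] observed that messages can supply the randomness for one another when each must be secret only on its own. This requirement is now called individual secrecy.

These ideas meet when each receiver already knows the message meant for the other, as in the downlink of a two-way relay. Chen, Koyluoglu and Sezgin [2] and Mansour, Schaefer and Boche [3] derived inner bounds for this model and found its capacity region in several cases. Tan, Ong and Asadi [1] then showed that the region of [2] survives the removal of a message split and a random index.

Two questions remain after [1]. The first is how much rate the common region of [1] and [2] gives away. The second is what the capacity region is when the eavesdropper is stronger than one receiver and weaker than the other. In [2], the latter case was left open even for Gaussian noise, apart from the low and high SNR regimes.

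### B. Contributions

We give a single-letter inner bound that contains the region of [1], [2] for every discrete memoryless channel (Theorem 2). The scheme is a two-layer superposition code followed by a prefix channel built from two hash functions. Its gain over [1], [2] can be arbitrarily close to a factor of two, which is the largest gain possible (Theorem 3).

We then prove matching converses in the following cases.

- One receiver is strictly noisier than the eavesdropper, and the other is arbitrary (Theorem 4).
- One receiver is less noisy than both other outputs, and at least one of them is degraded from it (Theorem 5).
- The receiver with the smaller rate is more capable than the eavesdropper, and the other is arbitrary. This determines the capacity region on one side of the diagonal (Theorem 6).
- The channel is scalar Gaussian, with the eavesdropper's noise variance strictly between those of the receivers (Theorem 7).

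### C. Paper Organization

Section II gives the model, and Section III recalls the existing regions. Section IV presents the new scheme and measures its gain. Section V contains the capacity results. Section VI concludes.

## II. System Model

Logarithms are to base 2. We write $[x]^+=\max\{x,0\}$, and $\hat\imath=3-i$ for $i\in\{1,2\}$. Alphabets are finite except in Section V-D.

The memoryless channel $p(y_1,y_2,z|x)$ delivers $Y_i$ to receiver $i$ and $Z$ to the eavesdropper. The messages $M_1,M_2$ are independent and uniform on $\mathcal M_1,\mathcal M_2$.

*Definition 1:* A code of length $n$ consists of a stochastic encoder $p(x^n|m_1,m_2)$ and decoders $\hat M_i=g_i(Y_i^n,M_{\hat\imath})$. A pair $(R_1,R_2)$ is achievable if some sequence of codes satisfies, for $i=1,2$,

$$\tfrac1n\log|\mathcal M_i|\to R_i,\qquad P\{\hat M_i\ne M_i\}\to0,\qquad \tfrac1nI(M_i;Z^n)\to0 .$$

The set $\mathcal C$ of achievable pairs is the capacity region.

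The schemes of [1], [2] also use local randomness at the encoder. The region $\mathcal C$ is closed, by a diagonal argument. Lowering a single rate can take a pair out of $\mathcal C$, because each message protects the other.

*Definition 2:* A tuple $(U,V,V_1,V_2,X)$ is admissible if $U$ is a function of $V$, $V$ is a function of each $V_i$, and $(V_1,V_2)\to X\to(Y_1,Y_2,Z)$ is a Markov chain. For such a tuple, put

$$
\begin{aligned}
a_i&=I(V_i;Y_i)-I(V_i;Z|V),\\
b_i&=I(V_i;Y_i|U)-I(V_i;Z|U),\\
\Delta&=I(V_1;V_2|V,Z).
\end{aligned}\tag{1}
$$

A *chain* is a triple $(U,V,X)$ in which $U$ is a function of $V$ and $V\to X\to(Y_1,Y_2,Z)$.

The distributions $p(u)p(v|u)p(v_1,v_2|v)p(x|v_1,v_2)$ of [1] become admissible on replacing $V$ by $(U,V)$ and $V_i$ by $(U,V,V_i)$. This changes none of their rate bounds.

*Definition 3:* Let $Y$ and $Y'$ be outputs of two channels with input $X$.

- $Y$ is *more capable* than $Y'$ if $I(X;Y)\ge I(X;Y')$ for all $p(x)$.
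- $Y$ is *less noisy* than $Y'$ if $I(T;Y)\ge I(T;Y')$ for all $p(t,x)$.
- $Y'$ is *strictly noisier* than $Y$ if there is an $\eta<1$ with $I(T;Y')\le\eta I(T;Y)$ for all $p(t,x)$.

Throughout, "degraded" means stochastically degraded.

## III. Related Works

The main result of [1] is that a simplified scheme attains the following region.

**Theorem 1** ([2, Theorem 9], [1]). Let $\mathcal R^{\rm old}$ be the closure of the set of $(R_1,R_2)\in\mathbb R_+^2$ such that

$$R_i\le a_i,\qquad [R_i-R_{\hat\imath}]^+\le b_i,\qquad i=1,2,\tag{2}$$

for some admissible tuple with $\Delta=0$. Then $\mathcal R^{\rm old}\subseteq\mathcal C$.

*Remark 1:* We have stated the region in its most generous form. In [1], the Marton constraint is printed as

$$I(V_1;V_2|V)<I(V_1;Z|V)+I(V_2;Z|V)-I(V_1,V_2;Z|V).$$

The right side equals $I(V_1;V_2|V)-\Delta$. The strict inequality is therefore never satisfied, and its non-strict version says $\Delta=0$. We read all inequalities as non-strict. We also omit the condition $I(V_i;Y_i|V)\ge I(V_i;Z|V)$. When it fails, replacing $V_i$ by $V$ increases $a_i$ and $b_i$ and keeps $\Delta=0$.

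The Marton constraint goes back to Chia and El Gamal [8]. For jointly secret messages, Yassaee, Aref and Gohari [9] replaced it by a sum-rate bound. Mansour et al. [3, Proposition 2] use such a bound for two jointly secret message segments, with a one-time pad in the cloud center. In our notation and without common messages, this construction gives the set $\mathcal R^{\rm MSB}$ of pairs $R_i=R_0+R_i'$ with

$$0\le R_0\le\min_iI(U;Y_i),\qquad 0\le R_i'\le b_i,\qquad R_1'+R_2'\le b_1+b_2-\Delta .\tag{3}$$

Thus the penalty $\Delta$ is itself not new. What our scheme adds is that the one-time pad may occupy the capacity created by the Marton layer while that layer also protects the other receiver's message.

The capacity region is known when the eavesdropper is degraded from both receivers, when both receivers are degraded from the eavesdropper, and when $Z$ is a function of $X$ [2]. The first two cases were extended to more capable receivers and to a less noisy eavesdropper, respectively, in [3]. Related models include one-sided side information [19] and joint secrecy with channel state [20].

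## IV. Proposed Coding Scheme

**Theorem 2.** Let $\mathcal R^{\rm new}$ be the closure of the set of $(R_1,R_2)\in\mathbb R_+^2$ such that

$$R_i\le a_i-\delta_i,\qquad [R_i-R_{\hat\imath}]^+\le b_i-\delta_i,\qquad i=1,2,\tag{4}$$

for some admissible tuple and some $\delta_1,\delta_2\ge0$ with $\delta_1+\delta_2=\Delta$. For every discrete memoryless channel,

$$\mathcal R^{\rm old}\cup\mathcal R^{\rm MSB}\subseteq\mathcal R^{\rm new}\subseteq\mathcal C .$$

The scheme is built in two steps.

### A. Step 1: A Two-Layer Code

The first step is the superposition scheme of [2]. We need a version that tolerates a small violation of its constraints, since the right side of the second inequality in (4) may be exactly zero.

**Lemma 1.** Let $(U,V,X)$ be a chain and $\epsilon>0$. Suppose that $R_1,R_2\ge0$ satisfy, for $i=1,2$,

$$R_i\le I(V;Y_i)+\epsilon,\qquad [R_i-R_{\hat\imath}]^+\le I(V;Y_i|U)-I(V;Z|U)+\epsilon .\tag{5}$$

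Then there are codes with vanishing error probability, limiting rates within $6\epsilon$ of $R_1$ and $R_2$, and leakage rates at most $8\epsilon+o(1)$.

*Proof of Lemma 1:* By symmetry, let $R_1\ge R_2$. Put $\ell=I(V;Z|U)$.

*Rate splitting.* We use four indices $J_a,J_b,D,S$ with respective nominal rates

$$[R_2-\ell]^+,\qquad \min\{R_2,\ell\},\qquad [\ell-R_2]^+,\qquad R_1-R_2 .$$

An index of nominal rate $\rho$ takes $\lceil2^{n[\rho-2\epsilon]^+}\rceil$ values. Write $M_1=(M_1',S)$. Let $M_1'$ and $M_2$ range over the alphabet of $(J_a,J_b)$, viewed as an abelian group, and set $(J_a,J_b)=M_1'\oplus M_2$. The index $D$ is uniform local randomness. The four indices are then independent and uniform.

*Encoding.* Draw cloud centers $u^n(j_a)$ according to $p(u)$, and satellites $v^n(j_a,j_b,d,s)$ according to $p(v|u)$. Call this random codebook $\Phi$. The selected satellite is sent through the memoryless prefix channel $p(x|v)$.

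*Decoding.* Receiver 1 decodes all four indices. Receiver 2 knows $S$ and decodes the other three. The nominal rates of the satellite indices unknown to receiver $i$ add up to

$$\ell+[R_i-R_{\hat\imath}]^+\le I(V;Y_i|U)+\epsilon .$$

With $J_a$ included, they add up to

$$\max\{R_i,\ \ell+[R_i-R_{\hat\imath}]^+\}\le I(V;Y_i)+\epsilon .$$

After the reduction by $2\epsilon$, each total is either zero, so that no competing codeword exists, or strictly below the corresponding mutual information. By the packing lemma [10], the average error probability vanishes. Each receiver then removes the pad with its side information.

*Secrecy.* The tuple $(J_a,J_b,D,S)$ is independent of $M_2$, and it is also independent of $M_1'$. Hence $I(M_2;Z^n)=0$ and $I(M_1;Z^n)=I(S;Z^n)$ for every codebook. Moreover,

$$I(S;Z^n|\Phi)\le I(S;Z^n|J_a,\Phi)=I(S,J_b,D;Z^n|J_a,\Phi)-I(J_b,D;Z^n|J_a,S,\Phi).$$

The first term on the right is at most $H(Z^n|U^n)-H(Z^n|V^n)=n\ell$. The rate $\rho$ of $(J_b,D)$ is at least $\ell-4\epsilon$, and it is either zero or less than $\ell$. Thus $(J_b,D)$ can be decoded from $(Z^n,J_a,S,\Phi)$, and by Fano's inequality the second term is $n\rho-o(n)$.

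The average leakage is therefore at most $4n\epsilon+o(n)$. By Markov's inequality, some codebook has at most twice the average leakage and at most three times the average error probability. ∎

### B. Step 2: A Prefix Channel From Two Hashes

We use the following form of the random binning theorem.

**Lemma 2** ([9, Theorem 1]). Let $(T_1^k,\dots,T_r^k,E^k)$ be i.i.d. copies of $(T_1,\dots,T_r,E)$. Suppose that $\sum_{i\in\mathcal S}s_i<H(T_{\mathcal S}|E)$ for every nonempty $\mathcal S\subseteq\{1,\dots,r\}$. Then there are functions $F_i$ of $T_i^k$, of rates $s_i$, with the following property. As $k\to\infty$, the law of $(F_1,\dots,F_r,E^k)$ approaches, in total variation, the law under which $(F_1,\dots,F_r)$ is uniform and independent of $E^k$.

*Proof of Theorem 2:* The inclusion $\mathcal R^{\rm old}\subseteq\mathcal R^{\rm new}$ is the case $\Delta=0$.

For a pair in (3), choose $0\le\delta_i\le b_i-R_i'$ with $\delta_1+\delta_2=\Delta$. Since $a_i=b_i+I(U;Y_i)+I(V;Z|U)$, we have $R_i\le a_i-\delta_i$. Also $[R_i-R_{\hat\imath}]^+\le R_i'\le b_i-\delta_i$. Hence $\mathcal R^{\rm MSB}\subseteq\mathcal R^{\rm new}$.

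Now let $(R_1,R_2)$ satisfy (4), and put

$$s_i=H(V_i|V,Z)-\delta_i .$$

Then $s_i\ge0$, because $\delta_i\le\Delta\le H(V_i|V,Z)$. Also $s_1+s_2=H(V_1,V_2|V,Z)$.

Fix $\epsilon>0$ and take $k$ independent copies of the tuple. Apply Lemma 2 with $T_i=V_i$, $E=(V,Z)$ and rates $s_i'=[s_i-\epsilon]^+$. If $s_i'=0$, omit that source and let $F_i$ be constant. By continuity of entropy,

$$H(F_1,F_2|V^k,Z^k)\ge k(s_1'+s_2')-o(k).$$

Since $F_i$ has rate $s_i'$, it follows that

$$I(F_1,F_2;Z^k|V^k)=o(k),\qquad H(F_i|V^k)\ge k(s_i-\epsilon)-o(k).\tag{6}$$

On the other hand, $H(F_i|V^k,Y_i^k)\le kH(V_i|V,Y_i)$. Therefore

$$I(F_i;Y_i^k|V^k)\ge k\big[I(V_i;Y_i|V)-I(V_i;Z|V)-\delta_i-\epsilon\big]-o(k).\tag{7}$$

Set $\tilde U=U^k$ and $\tilde V=(V^k,F_1,F_2)$. Then $(\tilde U,\tilde V,X^k)$ is a chain for the $k$-fold channel. For large $k$, (6), (7) and the chain rule give

$$
\begin{aligned}
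I(\tilde V;Y_i^k)&\ge k(a_i-\delta_i-2\epsilon),\\
I(\tilde V;Y_i^k|\tilde U)-I(\tilde V;Z^k|\tilde U)&\ge k(b_i-\delta_i-2\epsilon).
\end{aligned}
$$

Fix such a $k$. Apply Lemma 1 to the $k$-fold channel, with rates $(kR_1,kR_2)$ and tolerance $2k\epsilon$. Per use of the original channel, the rates are within $12\epsilon$ of $(R_1,R_2)$, and the leakage rates are at most $16\epsilon+o(1)$. Letting $\epsilon$ decrease to zero slowly with the block length gives $(R_1,R_2)\in\mathcal C$. ∎

### C. Comparison With the Existing Regions

All of our converses start from one pair of inequalities.

**Lemma 3.** If a sequence of codes achieves $(R_1,R_2)$ and $W=(M_1,M_2)$, then

$$I(W;Z^n)-o(n)\le nR_i\le I(W;Y_i^n)+o(n),\qquad i=1,2.\tag{8}$$

*Proof of Lemma 3:* Fano's inequality gives $nR_i\le I(M_i;Y_i^n|M_{\hat\imath})+o(n)$, which implies the upper bound. For the lower bound,

$$I(W;Z^n)=I(M_{\hat\imath};Z^n)+I(M_i;Z^n|M_{\hat\imath})\le o(n)+nR_i .\qquad∎$$

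For $0<\gamma<\beta<1$, define a channel with input $X=(A,B)\in\{0,1\}^2$ as follows.

- Receiver 1 observes $Y_1=A$.
- Receiver 2 observes $B$ with probability $\beta$, and an erasure otherwise.
- The eavesdropper observes $Z=(E,\,A\oplus EB)$, where $E\sim\mathrm{Bern}(\gamma)$ is independent of the input.

**Theorem 3.**

(i) For every discrete memoryless channel, $\mathcal C\subseteq2\,\mathcal R^{\rm old}$.

(ii) For the channel above, every pair in $\mathcal R^{\rm old}\cup\mathcal R^{\rm MSB}$ satisfies

$$\frac{R_2}{\beta}+\frac{R_1-R_2}{\gamma}\le1+\frac{\beta}{1-\gamma},\tag{9}$$

whereas $\mathcal R^{\rm new}$ contains

$$(R_1,R_2)=\big(\beta,\ \beta-(1-\beta)\gamma\big).\tag{10}$$

(iii) For every $0<\kappa<2$, there is a four-input channel with $\mathcal R^{\rm new}\not\subseteq\kappa\,\mathrm{co}(\mathcal R^{\rm old}\cup\mathcal R^{\rm MSB})$.

*Proof of Theorem 3:* (i) The region $\mathcal R^{\rm old}$ is convex. Indeed, adjoining a time-sharing variable to every auxiliary averages $b_i$ and $\Delta$, and gives at least the average of $a_i$.

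Let $(R_1,R_2)\in\mathcal C$, with $R_1\ge R_2$ by symmetry. By (8), $R_2\le\max_{p(x)}\min_iI(X;Y_i)$. The choice $U=V=V_1=V_2=X$ then gives $(R_2,R_2)\in\mathcal R^{\rm old}$.

By (8) and the single-letterization of [6], recalled in (13) below,

$$R_1-R_2\le\max_{p(t,x)}\big[I(T;Y_1)-I(T;Z)\big].$$

Taking $V_1=T$ and $U,V,V_2$ constant gives $(R_1-R_2,0)\in\mathcal R^{\rm old}$. The midpoint of these two pairs is $\frac12(R_1,R_2)$.

(ii) Put $\Sigma=A\oplus B$, and consider any admissible tuple with $b_2\ge0$. Then

$$(1-\gamma)I(V;A|U)\le I(V_2;Z|U)\le I(V_2;Y_2|U)\le\beta .$$

Define $\Lambda=I(V_1;A|V)-I(V_1;\Sigma|V)=H(V_1|V,\Sigma)-H(V_1|V,A)$. We obtain

$$b_1=\gamma\big[I(V_1;A|U)-I(V_1;\Sigma|U)\big]\le\gamma\Big[\frac{\beta}{1-\gamma}+\Lambda\Big].\tag{11}$$

Suppose first that (2) holds with $\Delta=0$. Conditioning on $E=1$ gives $I(V_1;V_2|V,\Sigma)=0$. Hence

$$
\begin{aligned}
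\Lambda&=H(V_1|V_2,\Sigma)-H(V_1|V,A)\\
&\le I(V_1;A|V_2,\Sigma)\le H(A|V_2,\Sigma)\le H(B|V_2).
\end{aligned}
$$

Also $R_2\le I(V_2;Y_2)\le\beta[1-H(B|V_2)]$ and $R_1-R_2\le b_1$. Together with (11), these bounds give (9). The inequality passes to the closure.

Suppose next that (3) holds. Now $\Lambda\le I(V_1;A|V,\Sigma)\le H(B|V)$ and $R_0\le I(V;Y_2)\le\beta[1-H(B|V)]$. The left side of (9) equals

$$\frac{R_0}\beta+\frac{R_1'}\gamma+R_2'\Big(\frac1\beta-\frac1\gamma\Big).$$

The last term is nonpositive and $R_1'\le b_1$, so (9) follows from (11).

To reach (10), take independent uniform bits $A,B$ and an independent $Q\sim\mathrm{Bern}(\beta)$. Set

$$U=V=(Q,QA,QB),\qquad V_1=(V,A),\qquad V_2=(V,B).$$

Since $I(A;Z)=1-\gamma$, $I(B;Z)=0$ and $I(A;B|Z)=\gamma$, we have

$$a_1=\beta+(1-\beta)\gamma,\quad b_1=(1-\beta)\gamma,\quad a_2=\beta,\quad b_2=(1-\beta)\beta,\quad \Delta=(1-\beta)\gamma .$$

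The pair (10) satisfies (4) with $\delta_1=0$ and $\delta_2=\Delta$.

(iii) Take $\gamma=\beta^2$. At the pair (10), the left side of (9) is $2-2\beta+\beta^2$, while the right side is $1+\beta/(1-\beta^2)$. Their ratio tends to 2 as $\beta\to0$. ∎

*Remark 2:* The inclusion is already strict at $\beta=1/4$, $\gamma=1/16$, where the two sides are $25/16$ and $19/15$. At $\beta=0.01$, $\gamma=\beta^2$, the ratio exceeds $1.96$.

## V. Capacity Results

### A. Common Steps

Let $(K,W)\to X^n\to(Y_1^n,Y_2^n,Z^n)$, and let $Q$ be an independent uniform time index. For $Y\in\{Y_1,Y_2\}$, define the chain

$$U=(Q,K,Z^{Q-1},Y_{Q+1}^n),\qquad V=(U,W),\qquad X=X_Q .\tag{12}$$

The Csiszár sum identity [6] gives

$$I(W;Y^n|K)-I(W;Z^n|K)=n\big[I(V;Y|U)-I(V;Z|U)\big].\tag{13}$$

This identity holds for any two channels with the same input. It shows that the less noisy order extends to $n$ letters, with arbitrary conditioning. With $W=X^n$, it shows the same for the more capable order.

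The chain rule and the fact that conditioning reduces entropy give

$$I(K;Y^n)\le nI(U;Y),\quad I(W;Y^n)\le nI(V;Y),\quad I(X^n;Z^n|K,W)\ge nI(X;Z|V).\tag{14}$$

Suppose that $K$ is constant and $Y_i$ is more capable than $Z$. Then, for either choice of $Y$ in (12),

$$
\begin{aligned}
I(W;Y_i^n)&=I(X^n;Y_i^n)-I(X^n;Y_i^n|W)\\
&\le nI(X;Y_i)-I(X^n;Z^n|W)\le n\big[I(X;Y_i)-I(X;Z|V)\big].
\end{aligned}\tag{15}
$$

The bounds in Theorems 4–6 depend on a chain only through $p(x)$ and the six conditional entropies of $Y_1,Y_2,Z$ given $U$ and given $V$. The support lemma [10, Appendix C] preserves these quantities with $|\mathcal U|\le|\mathcal X|+5$ and at most $|\mathcal X|+2$ values of $V$ for each $u$. By compactness, it suffices to prove each converse up to $o(1)$ terms.

### B. One Receiver Strictly Noisier Than the Eavesdropper

**Theorem 4.** Let $Y_2$ be strictly noisier than $Z$, and let $Y_1$ be arbitrary. Then $\mathcal C=\mathcal R^{\rm new}=\mathcal R^{\rm old}$. This region consists of the nonnegative pairs that satisfy, for some chain,

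$$
\begin{aligned}
R_2&\le I(U;Y_2),\\
0\le R_1-R_2&\le I(V;Y_1|U)-I(V;Z|U),\\
R_1&\le I(U;Y_1)+I(V;Y_1|U)-I(V;Z|U).
\end{aligned}\tag{16}
$$

The hypothesis holds, for example, if $Y_2$ is obtained from $Z$ through a channel in which some output letter has positive probability under every input. Such a $Y_2$ is degraded from an erased version of $Z$.

By (8), the eavesdropper cannot learn more about $W$ than receiver 2 does. Its information about $W$ must therefore survive the erasure of a fixed fraction of its symbols. The next lemma collects such information in a variable that the encoder can generate itself.

The lemma is an approximate relative of the double Markovity lemma [12]. Its proof uses conditionally independent copies, as in [13], and the decay of correlations under repeated conditioning, as in [14].

**Lemma 4.** Fix $\eta\in[0,1)$. Let $W\to X^n\to Z^n$. Form $Z'^n$ by keeping each letter of $Z^n$ independently with probability $\eta$ and erasing it otherwise. If $I(W;Z^n)-I(W;Z'^n)=o(n)$, then there is a finite random variable $K$ with $(K,W)\to X^n\to Z^n$ such that

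$$I(W;K)\le I(W;Z^n),\qquad I(W;Z^n|K)=o(n).\tag{17}$$

*Proof of Lemma 4:* Write $n\epsilon_n=H(W|Z'^n)-H(W|Z^n)$, so that $\epsilon_n\to0$. Choose integers $m=m_n\to\infty$ with $m\epsilon_n\to0$.

Let $\bar Z^n$ be a channel output generated from $X^n$, and let $\bar Z'^n$ be its erased version. Given $\bar Z^n$, draw $W_1,\dots,W_m$ from $p(w|\bar z^n)$, independently of each other and of all other variables. Put $K=(W_1,\dots,W_m)$. Data processing gives the first claim in (17).

*The copies exhaust the information in $\bar Z^n$.* With $W_{m+1}=W$, the variables $W_1,\dots,W_{m+1}$ are i.i.d. given $\bar Z^n$. Hence

$$I(W_j;\bar Z^n|W^{j-1})=H(W_j|W^{j-1})-H(W|\bar Z^n)$$

is nonincreasing in $j$. These $m+1$ terms add up to at most $n\log|\mathcal Z|$, so

$$I(W;\bar Z^n|K)\le\frac{n\log|\mathcal Z|}{m+1}.\tag{18}$$

*The copies barely depend on the channel noise.* Each pair $(W_j,\bar Z'^n)$ has the law of $(W,Z'^n)$. Subadditivity of entropy and conditional independence give

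$$H(K|\bar Z'^n)-H(K|\bar Z^n)\le mn\epsilon_n .$$

Let $\Gamma=I(K;\bar Z^n|X^n)=H(K|X^n)-H(K|\bar Z^n)$. The output letters are independent given $X^n$, so

$$
\begin{aligned}
I(K;\bar Z'^n|X^n)&=\eta\sum_tI(K,\bar Z'^{\,t-1};\bar Z_t|X^n)\\
&\le\eta\sum_tI(K,\bar Z^{t-1};\bar Z_t|X^n)=\eta\Gamma .
\end{aligned}
$$

It follows that

$$\Gamma=I(K;\bar Z'^n|X^n)+H(K|X^n,\bar Z'^n)-H(K|\bar Z^n)\le\eta\Gamma+mn\epsilon_n .$$

Thus $\Gamma=o(n)$.

*Restoring the Markov chain.* We have

$$I(K;\bar Z^n|W,X^n)=H(K|W,X^n)-H(K|\bar Z^n)\le\Gamma .$$

The left side is the average divergence of $p(\bar z^n|k,w,x^n)$ from the product law $\prod_tp(z_t|x_t)$.

Marton's inequality [11] states that a law at divergence $d$ from a product law on $n$ letters can be coupled to it with expected Hamming distance at most $\sqrt{nd}$. Apply it for each $(k,w,x^n)$. This yields an output $Z^n$ with $(K,W)\to X^n\to Z^n$. By Jensen's inequality, $Z^n$ differs from $\bar Z^n$ in an expected fraction at most $\sqrt{\Gamma/n}=o(1)$ of the positions.

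Fano's inequality, applied letter by letter, gives $H(Z^n|\bar Z^n)=o(n)$. By (18),

$$I(W;Z^n|K)\le I(W;\bar Z^n|K)+H(Z^n|\bar Z^n)=o(n).\qquad∎$$

*Proof of Theorem 4:* The admissible tuple $(U,U,V,U,X)$ has $\Delta=0$ and turns (2) into (16). It remains to prove the converse.

Let $\eta$ be as in Definition 3. Since $I(T;Z')=\eta I(T;Z)$, both $Z'$ and $Z$ are less noisy than $Y_2$. By (8),

$$nR_2-o(n)\le I(W;Y_2^n)\le I(W;Z'^n)\le I(W;Z^n)\le n\min\{R_1,R_2\}+o(n).$$

Thus $R_2\le R_1$, and Lemma 4 applies. Adjoin its variable $K$ to the code through $p(k|w,x^n)$, and use (12) with $Y=Y_1$.

Put $b=I(V;Y_1|U)-I(V;Z|U)$. By (13) and (17), $I(W;Y_1^n|K)=nb+o(n)$. We now bound $I(W;Y_1^n)$ in two ways:

$$
\begin{aligned}
I(W;Y_1^n)&\le I(W;K)+I(W;Y_1^n|K)\le nR_2+nb+o(n),\\
I(W;Y_1^n)&\le I(K;Y_1^n)+I(W;Y_1^n|K)\le nI(U;Y_1)+nb+o(n).
\end{aligned}
$$

With (8), these give the last two lines of (16).

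Finally, $I(W;Y_2^n|K)\le I(W;Z^n|K)=o(n)$. Therefore

$$
\begin{aligned}
nR_2-o(n)&\le I(K;Y_2^n)\le\sum_tI(K,Y_2^{t-1};Y_{2t})\\
&\le\sum_tI(K,Z^{t-1};Y_{2t})\le nI(U;Y_2).
\end{aligned}
$$

The third inequality, a step used in [15], is the less noisy order applied to the Markov chain $(K,Y_{2t})\to X^{t-1}\to(Y_2^{t-1},Z^{t-1})$. ∎

### C. One Receiver Stronger Than the Eavesdropper

**Theorem 5.** Let $Y_1$ be less noisy than both $Y_2$ and $Z$, and let at least one of $Y_2,Z$ be degraded from $Y_1$. Then $\mathcal C=\mathcal R^{\rm new}=\mathcal R^{\rm old}$. This region consists of the nonnegative pairs that satisfy, for some chain,

$$
\begin{aligned}
R_1&\le I(X;Y_1)-I(X;Z|V),& R_1-R_2&\le I(X;Y_1|U)-I(X;Z|U),\\
R_2&\le I(V;Y_2),& [R_2-R_1]^+&\le I(V;Y_2|U)-I(V;Z|U).
\end{aligned}\tag{19}
$$

No ordering between $Y_2$ and $Z$ is assumed.

*Proof of Theorem 5:* For achievability, take $V_1=(V,X)$ and $V_2=V$ in (2). Then $\Delta=0$, and $b_1\ge0$ by the less noisy order.

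For the converse, use (12) with $Y=Y_2$ and $K$ constant. The bounds on $R_1$ and $R_2$ follow from (8), (15) and (14). By (8),

$$I(W;Y_2^n)-I(W;Z^n)\ge n[R_2-R_1]^+-o(n),$$

so (13) gives the bound on $[R_2-R_1]^+$.

For the remaining bound, (8) and the inequality $I(X^n;Y_1^n|W)\ge I(X^n;Z^n|W)$ give

$$n(R_1-R_2)-o(n)\le I(W;Y_1^n)-I(W;Z^n)\le I(X^n;Y_1^n)-I(X^n;Z^n).\tag{20}$$

Write $f_{Y,Y'}(T)=I(X;Y|T)-I(X;Y'|T)$. If $U\to U'\to X$ and $Y$ is less noisy than $Y'$, then

$$f_{Y,Y'}(U)-f_{Y,Y'}(U')=I(U';Y|U)-I(U';Y'|U)\ge0 .\tag{21}$$

Only the marginal channels matter, so we may take the assumed degradation to be physical.

If $Y_2$ is degraded from $Y_1$, let $U'=(Q,Z^{Q-1},Y_{1,Q+1}^n)$. Then $U\to U'\to X$. By (13) with $W=X^n$, the right side of (20) equals $nf_{Y_1,Z}(U')$. By (21), this is at most $nf_{Y_1,Z}(U)$.

If $Z$ is degraded from $Y_1$, let $U'=(Q,Y_1^{Q-1},Y_{2,Q+1}^n)$. Again $U\to U'\to X$. Add and subtract $I(X^n;Y_2^n)$ on the right side of (20), and apply (13) twice. The result is

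$$nf_{Y_1,Y_2}(U')+nf_{Y_2,Z}(U)\le nf_{Y_1,Y_2}(U)+nf_{Y_2,Z}(U)=nf_{Y_1,Z}(U).\qquad∎$$

**Corollary 1.** If the three outputs are degraded in any order, then $\mathcal C=\mathcal R^{\rm new}=\mathcal R^{\rm old}$.

*Proof of Corollary 1:* If a legitimate receiver is strongest, apply Theorem 5, exchanging indices if necessary. If the eavesdropper is strongest, then by [2, Theorem 4] the capacity region is the segment $R_1=R_2\le\max_{p(x)}\min_iI(X;Y_i)$. This segment lies in $\mathcal R^{\rm old}$. ∎

**Theorem 6.** Let $Y_2$ be more capable than $Z$, and let $Y_1$ be arbitrary. Then $\mathcal C$, $\mathcal R^{\rm new}$ and $\mathcal R^{\rm old}$ agree on the half-plane $R_1\ge R_2$. There they consist of the nonnegative pairs that satisfy, for some chain,

$$R_1\le I(V;Y_1),\quad R_2\le I(X;Y_2)-I(X;Z|V),\quad R_1-R_2\le I(V;Y_1|U)-I(V;Z|U).$$

*Proof of Theorem 6:* For achievability, take $V_1=V$ and $V_2=(V,X)$ in (2). Then $\Delta=0$, and $b_2\ge0$ by the more capable order. For the converse, use (12) with $Y=Y_1$ and $K$ constant. The three bounds follow from (8) combined with (14), (15) and (13), respectively. ∎

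### D. The Gaussian Channel

Let $Y_1,Z,Y_2$ be $X$ plus Gaussian noise of variances $\nu_1,\nu_e,\nu_2$, respectively. Impose the constraint $\mathbb E\|X^n\|^2\le nP$, and put $\mathrm C(x)=\frac12\log(1+x)$.

The strong and weak eavesdropper cases were solved in [2]. The next theorem settles the remaining case at every SNR. Its converse uses Costa's entropy power inequality [16], which was applied to a related secrecy problem in [17].

**Theorem 7.** If $0<\nu_1<\nu_e<\nu_2$, then $\mathcal C$ consists of the pairs that satisfy, for some $\alpha\in[0,P]$,

$$0\le R_2\le\mathrm C\Big(\frac{P-\alpha}{\alpha+\nu_2}\Big),\qquad 0\le R_1-R_2\le\mathrm C\Big(\frac\alpha{\nu_1}\Big)-\mathrm C\Big(\frac\alpha{\nu_e}\Big).\tag{22}$$

*Proof of Theorem 7:* Achievability follows from superposition coding as in [2]. Split $M_1=(M_1',S)$ with $M_1'$ of rate $R_2$. Send $M_1'\oplus M_2$ with a Gaussian code of power $P-\alpha$, and add an independent Gaussian wiretap codeword of power $\alpha$ that carries $S$.

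Both receivers decode the first codeword by treating the second as noise. Receiver 1 then subtracts it. An eavesdropper who is told the first codeword faces a wiretap channel of secrecy capacity $\mathrm C(\alpha/\nu_1)-\mathrm C(\alpha/\nu_e)$ [18]. As in Lemma 1, $I(M_2;Z^n)=0$ and $I(M_1;Z^n)=I(S;Z^n)$.

For the converse, note that the proof of Lemma 3 applies unchanged. It gives $R_2\le R_1$, since $I(W;Y_2^n)\le I(W;Z^n)$. Let $G^n$ be an independent standard Gaussian vector, and define

$$N(\nu)=\frac{2^{\frac2nh(X^n+\sqrt\nu\,G^n)}}{2\pi e},\qquad N_W(\nu)=\frac{2^{\frac2nh(X^n+\sqrt\nu\,G^n|W)}}{2\pi e}.$$

Then $\nu\le N_W(\nu)\le N(\nu)\le P+\nu$, and

$$\tfrac1nI(W;X^n+\sqrt\nu\,G^n)=\tfrac12\log\frac{N(\nu)}{N_W(\nu)} .$$

Pass to a subsequence along which $N_W(\nu_2)\to\alpha+\nu_2$ for some $\alpha\in[0,P]$. By (8), $R_2\le\frac12\log\frac{P+\nu_2}{\alpha+\nu_2}$, which is the first bound in (22).

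The conditional entropy power inequality [10] gives $N_W(\nu_2)\ge N_W(\nu_e)+\nu_2-\nu_e$. By (8) with $i=2$, we also have $I(W;Z^n)\le I(W;Y_2^n)+o(n)$. Together these yield

$$\frac{N(\nu_2)}{N(\nu_e)}\ge(1-o(1))\frac{N_W(\nu_2)}{N_W(\nu_e)}\ge\frac{\alpha+\nu_2}{\alpha+\nu_e}-o(1).\tag{23}$$

Costa's inequality [16] states that $N(\nu)$ is concave in $\nu$. Write $\nu_e=\lambda\nu_1+(1-\lambda)\nu_2$ with $0<\lambda<1$. By concavity and (23),

$$\lambda\frac{N(\nu_1)}{N(\nu_e)}\le1-(1-\lambda)\frac{N(\nu_2)}{N(\nu_e)}\le\lambda\frac{\alpha+\nu_1}{\alpha+\nu_e}+o(1).$$

Inequality (20) holds here because $Z$ is degraded from $Y_1$. It gives

$$R_1-R_2\le\frac12\log\frac{\nu_eN(\nu_1)}{\nu_1N(\nu_e)}+o(1)\le\frac12\log\frac{\nu_e(\alpha+\nu_1)}{\nu_1(\alpha+\nu_e)}+o(1).$$

This is the second bound in (22). ∎

*Remark 3:* The Gaussian capacity region is discontinuous in the noise variances. At $\nu_2=\nu_e$, the weak eavesdropper result of [2] gives the pair $(\mathrm C(P/\nu_1),\mathrm C(P/\nu_e))$. The regions (22) do not approach this pair as $\nu_2\downarrow\nu_e$, since $R_2\to\mathrm C(P/\nu_e)$ forces $\alpha\to0$ and hence $R_1-R_2\to0$.

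## VI. Discussions and Conclusion

The example of Theorem 3 shows what the condition $\Delta=0$ excludes. There, the input $B$ has two jobs. It carries the one-time pad to receiver 2, and it jams the eavesdropper's view of $A$. The jamming makes $A$ and $B$ dependent given $Z$, so the old region must essentially alternate between the two jobs. The new region performs both at once and charges receiver 2 a small penalty.

The converses show that this loss does not occur on the ordered channels of Theorems 4 and 5, which together with [2] include all degraded channels. On these channels, the simplified scheme of [1], read as in Remark 1, is optimal.

Our results concern weak secrecy, and our encoder uses local randomness. We give no cardinality bounds for the general region $\mathcal R^{\rm new}$, and we do not claim that it equals $\mathcal C$ outside the stated classes. For an arbitrary discrete memoryless channel, we have shown that

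$$\mathcal R^{\rm old}\subseteq\mathcal R^{\rm new}\subseteq\mathcal C\subseteq2\,\mathcal R^{\rm old},$$

and that the constant 2 cannot be reduced.
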